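\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\newcommand{\fix}{\operatorname{fix}}

\begin{document}

\title[MOUNTAIN PASSES AND DEPENDENT CHOICE]
{SMOOTH FORMS OF ZHONG'S PRINCIPLE, \\
MOUNTAIN PASSES AND DEPENDENT CHOICE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over ZF, Zhong's coercivity theorem and the two-point form of the mountain
pass theorem, for $C^1$ functions on arbitrary Banach spaces, are each
equivalent to Dependent Choice (DC); hence, to Ekeland's principle and its
almost metric versions. Their approximate forms, on the Cantor complete
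spaces finitely representable in a separable space $Z$, obey a trichotomy.
They need no choice if $Z$ is superreflexive, exactly DC if $\ell^1$ is
finitely representable in $Z$, and (ZF being consistent) a strictly
intermediate amount otherwise. The Ambrosetti--Rabinowitz theorem, with its
separating sphere, is strictly intermediate too. The deformation lemma is
equivalent to the Axiom of Choice.
\end{abstract}

\maketitle

\section{Introduction}

Consider a complete metric space $(M,d)$, a point $a\in M$, and a function
$\vphi:M\to\R\cup\{\infty\}$ such that
\begin{itemize}
\item[(a01)]
$\vphi$ is lsc, bounded below and not identically $\infty$.
\end{itemize}
By a {\it weight} we mean a function $b:[0,\infty[\,\to\,]0,\infty[$ with
\begin{itemize}
\item[(a02)]
$b$ is continuous and nonincreasing, and
$B(t):=\int_0^t b(\tau)d\tau\to\infty$ as $t\to\infty$.
\end{itemize}
The next statement is contained in the 1997 variational principle of
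Zhong \cite{zhong} (in short: ZVP). For constant $b$ it comes from the
principle of Ekeland \cite{ekeland} (in short: EVP).

\begin{theorem}\label{t1}
Assume (a01) and (a02). If $\vphi(u)<\infty$, then some $v\in M$ satisfies
\[
\vphi(v)\le\vphi(u),\qquad
\vphi(v)-\vphi(x)\le b(d(a,v))\,d(v,x)\quad\text{for all }x\in M.
\]
\end{theorem}

In 2010, Turinici \cite{tur10} gave almost metric versions EVPam and ZVPam
of these principles, proved them equivalent, and conjectured that EVP
implies EVPam. Over the Zermelo--Fraenkel system without choice (ZF), this
follows from
\begin{equation}\label{101}
{\rm DC}\Longrightarrow{\rm EVPam}\Longleftrightarrow{\rm ZVPam}
\Longrightarrow{\rm EVP}\Longrightarrow{\rm DC}.
\end{equation}
Here DC is the principle of Dependent Choice. The first implication passes
through the Brezis--Browder principle; see Turinici \cite{tur11,tur13}. The
last one goes back to the 1987 paper of Brunner \cite{brunner}; see also
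Dodu and Morillon \cite{dodu}. So these extensions add no logical strength
to EVP.

We look in the opposite direction, at the critical point theorems for which
such principles serve as tools. The known proofs of EVP $\Rightarrow$ DC,
which are the earlier results closest to ours, use a metric space built for
the purpose and the global inequality in EVP. A critical point theorem
concerns a smooth function on a whole Banach space, and controls only its
first derivative at one point. How much of EVP can be recovered from this?

We work in ZF, Foundation included. Banach spaces are real and complete in
Cantor's sense: a decreasing sequence of nonempty closed sets with diameters
tending to $0$ has a common point. Under countable choice (CC), this is the
same as sequential completeness. The spaces $\ell^p(I)$, $1\le p\le\infty$,
are complete in ZF, by coordinatewise passage to the limit. Closedness and
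continuity are topological, and {\it separable} means having a dense
sequence. All unprovability claims assume that ZF is consistent.

Let $E$ be a Banach space and $\vphi\in C^1(E)$. The {\it two-point
geometry} for $x_0,x_1\in E$ is
\begin{itemize}
\item[(a03)]
$c:=\inf_\gamma\max_t\vphi(\gamma(t))>\max\{\vphi(x_0),\vphi(x_1)\}$,
\end{itemize}
where $\gamma:[0,1]\to E$ runs over the paths from $x_0$ to $x_1$. It is
implied by the {\it sphere geometry}
\begin{itemize}
\item[(a04)]
$\inf\{\vphi(x);\|x-x_0\|=r\}>\max\{\vphi(x_0),\vphi(x_1)\}$, for some $r$
with $0<r<\|x_1-x_0\|$.
\end{itemize}
Three {\it approximate} statements about $E$ will be considered. They refer
to all $\vphi\in C^1(E)$, all weights $b$ and all $\eps>0$.
\begin{itemize}
\item[(P1)]
If $\vphi$ is bounded below, there is $v$ with
$\vphi(v)<\inf\vphi+\eps$ and $\|\vphi'(v)\|\le\eps b(\|v\|)$.
\item[(P2)]
If $\vphi$ is bounded below, $\lambda\in\R$ and $\{\vphi<\lambda\}$ is
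unbounded, there is $v$ with $\|v\|>1/\eps$, $\vphi(v)<\lambda$ and
$\|\vphi'(v)\|\le\eps b(\|v\|)$.
\item[(P3)]
Under (a03), there is $v$ with $|\vphi(v)-c|<\eps$ and
$\|\vphi'(v)\|\le\eps$.
\end{itemize}
Say that $\vphi$ satisfies (PS)$_b$ if each sequence $(v_n)$ with
$(\vphi(v_n))$ bounded and $\|\vphi'(v_n)\|/b(\|v_n\|)\to0$ has a convergent
subsequence. For $b=1$ this is the Palais--Smale condition (PS). Under CC,
taking $\eps=1/n$ in (P1)--(P3) gives the usual forms:
\begin{itemize}
\item[(T1)]
If $\vphi$ is bounded below and satisfies (PS), it attains its infimum.
\item[(T2)]
If $\vphi$ is bounded below and satisfies (PS)$_b$, then
$\vphi(x)\to\infty$ as $\|x\|\to\infty$.
\item[(T3)]
Under (a03) and (PS), $c$ is a critical value of $\vphi$.
\end{itemize}
Of these, (T2) is Zhong's coercivity theorem \cite{zhong}; for $b=1$ see
\v Caklovi\'c, Li and Willem \cite{clw}. Further, (T3) is the two-point form
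of the mountain pass theorem; see Brezis and Nirenberg \cite{bn}. Its
special case (a04) is the 1973 theorem of Ambrosetti and Rabinowitz
\cite{ar} (in short: AR).

Section 2 contains a separable reduction scheme, which yields all our
positive results. In Section 3 we prove that each of the six statements,
asserted for all Banach spaces, is equivalent to DC, and so to every
principle in (\ref{101}). In fact, if DC fails, some $\ell^1(I)$ carries a
bounded $C^\infty$ function with $\|\vphi'\|\ge1$ everywhere. Section 4
gives the trichotomy for (P1)--(P3) on the spaces finitely representable in
a separable space $Z$. Its two dividing lines are superreflexivity and
finite representability of $\ell^1$. In Section 5 we show that AR is
unprovable in ZF but does not imply DC. Thus the two standard forms of the
mountain pass theorem are not equivalent over ZF. Finally, Section 6 shows
that the deformation lemma, the other usual route to these theorems, is
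equivalent to the Axiom of Choice (AC).

\section{Separable reduction}

{\bf (A)} On separable spaces, the usual iteration needs no choice.

\begin{lemma}\label{le1}
For separable $M$, Theorem \ref{t1} is provable in ZF.
\end{lemma}

\begin{proof}
Fix a dense sequence $(a_k)$. Each nonempty closed set $C$ has a canonical
point. Namely, let $k_0$ be the first $k$ with $d(a_k,C)<1$, let $k_{n+1}$
be the first $k$ with $d(a_k,C)<2^{-n-1}$ and $d(a_k,a_{k_n})<2^{-n}$, and
take $\lim_n a_{k_n}$.

Consider the continuous function $e(x,y)=B(d(a,x)+d(x,y))-B(d(a,x))$. The
following facts are obtained by direct estimates in
\cite[Propositions 3, 4 and Lemma 2]{tur10}. The function $e$ satisfies the
triangle inequality and vanishes exactly on the diagonal;
$e(x,y)\le b(d(a,x))d(x,y)$; and $(u_n)$ is $d$-Cauchy whenever
$e(u_n,u_m)\to0$ as $m\ge n\to\infty$.

For $\vphi(x)<\infty$, the set $C(x)=\{y;\ e(x,y)+\vphi(y)\le\vphi(x)\}$ is
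closed and contains $x$; moreover, $C(y)\subseteq C(x)$ for $y\in C(x)$. Put
$u_0=u$, and let $u_{n+1}$ be the canonical point of
$\{y\in C(u_n);\ \vphi(y)\le\inf\vphi(C(u_n))+2^{-n}\}$. Since
$e(u_n,u_m)\le\vphi(u_n)-\vphi(u_m)$ for $m\ge n$, the sequence converges to
some $v\in\bigcap_nC(u_n)$. If $x\in C(v)$, then
$\vphi(x)\ge\vphi(u_{n+1})-2^{-n}\ge\vphi(v)-2^{-n}$ for all $n$; so
$e(v,x)=0$. Hence $C(v)=\{v\}$, which gives the assertion.
\end{proof}

{\bf (B)} Let $E$ be a Banach space, with closed unit ball $E_1$. Call $E$
{\it reducible} when
\begin{itemize}
\item[(b01)]
for each $\vphi\in C^1(E)$ and each sequence $(z_n)$ in $E$, there is a
closed separable subspace $F$ containing all $z_n$, with
$\|\vphi'(x)\|\le2\|(\vphi|F)'(x)\|$ for all $x\in F$.
\end{itemize}

\begin{proposition}\label{p1}
A reducible space satisfies (P1)--(P3).
\end{proposition}

\begin{proof}
The arguments are the customary ones (cf.\ \cite{zhong,clw,bn}). We give
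them to make sure that no choice enters. In the first two, Lemma \ref{le1}
is used with $a=0$.

(P1) Take $u$ with $\vphi(u)<\inf\vphi+\eps$, and $F\ni u$ as in (b01).
Apply Lemma \ref{le1} to $\vphi|F$ and the weight $\eps b/2$. Then
$\vphi(v)\le\vphi(u)$ and $\|(\vphi|F)'(v)\|\le\eps b(\|v\|)/2$.

(P2) Take $u$ with $\vphi(u)<\lambda$ and
$(\eps/4)(B(\|u\|)-B(1/\eps))>\lambda-\inf\vphi$, and $F\ni u$ as in (b01).
Apply Lemma \ref{le1}, with the weight $\eps b/4$, to
\[
\psi(x)=\vphi(x)+(\eps/4)\big(B(\|u\|)-B(\|x\|)\big)^+,\qquad x\in F.
\]
From $\psi(v)\le\psi(u)<\lambda$ we get $\vphi(v)<\lambda$ and
$\|v\|>1/\eps$. Moreover, for $x\in F$,
\[
\vphi(v)-\vphi(x)\le(\eps/4)\big(b(\|v\|)\|x-v\|+|B(\|x\|)-B(\|v\|)|\big).
\]
Hence $\|(\vphi|F)'(v)\|\le\eps b(\|v\|)/2$.

(P3) Take a path $\gamma_0$ from $x_0$ to $x_1$ on which $\vphi<c+\eps$.
Take $F$ as in (b01), containing its values at rational times, and so the
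whole path. The paths in $F$ from $x_0$ to $x_1$ form a complete separable
space under the uniform metric. On it,
$\Phi(\gamma)=\max_t\vphi(\gamma(t))$ is lsc and at least $c$. Lemma
\ref{le1} gives a path $\gamma$ with $\Phi(\gamma)<c+\eps$ and
\begin{equation}\label{201}
\Phi(\gamma)-\Phi(\tilde\gamma)\le(\eps/4)\|\gamma-\tilde\gamma\|_\infty
\quad\text{for all such paths }\tilde\gamma.
\end{equation}
Let $J\subset\,]0,1[$ be the compact set where $\vphi\circ\gamma$ is
maximal. Suppose that $\|\vphi'(\gamma(t))\|>\eps$ for all $t\in J$. A
finite partition of unity then gives a continuous $h:[0,1]\to F\cap E_1$
with $h(0)=h(1)=0$ and $\vphi'(\gamma(t))h(t)<-\eps/2$ on $J$. By
compactness, $\vphi'(\gamma(t)+sh(t))h(t)<-\eps/2$ for all small $s\ge0$ and
all $t$ in an open neighborhood of $J$. Outside that neighborhood, the
maximum of $\vphi\circ\gamma$ is less than $\Phi(\gamma)$. So
$\Phi(\gamma+sh)\le\Phi(\gamma)-\eps s/2$ for small $s>0$, contrary to
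(\ref{201}).
\end{proof}

{\bf (C)} Given $\vphi$ and $(z_n)$, put
\begin{itemize}
\item[(b02)]
$K(x)=\{h\in E_1;\ \vphi'(x)h\ge\|\vphi'(x)\|/2\}$, \quad $x\in E$.
\end{itemize}
These sets are nonempty, closed and convex. Suppose that a countable
$\Q$-subspace $D$ contains all $z_n$ and meets $K(x)$ for each $x\in D$. As
$\vphi'$ is continuous, its closure $F$ is as in (b01). Such a $D$ exists
whenever
\begin{itemize}
\item[(b03)]
there are a $\Q$-subspace $E_0$ containing all $z_n$, and a map
$h:E_0\to E_0$ with $h(x)\in K(x)$ for all $x\in E_0$.
\end{itemize}
Indeed, the closure of $\{z_n;\ n\ge0\}$ under $h$ and rational combinations
is enumerated by the formal terms in these operations.

Recall that $E$ is {\it finitely representable} in $Z$ if, for each
$\eps>0$, every finite dimensional subspace of $E$ embeds in $Z$ with
distortion at most $1+\eps$. We call $Z$ {\it superreflexive} if it has an
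equivalent uniformly convex norm. Under AC this agrees with the usual
definition, by Enflo \cite{enflo}.

\begin{proposition}\label{p2}
The Banach space $E$ is reducible in each of these cases:

{\bf i)} DC holds;

{\bf ii)} $E$ is finitely representable in a superreflexive space $Z$.
\end{proposition}

\begin{proof}
i) List the finitely supported rational sequences as $(q^k)$, repetitions
allowed, so that $q^k_i=0$ for $i>2k$. By DC there is a sequence $(y_i)$
with $y_{2k}=z_k$ and $y_{2k+1}\in K(\sum_iq^k_iy_i)$. Let $D$ be its
rational span.

ii) The square of a uniformly convex norm is uniformly convex on bounded
sets. Pulling it back from $Z$ and rescaling, we find a function
$\delta:\,]0,\infty[\,\to\,]0,\infty[$ with the following property. For each
finite dimensional $F\subseteq E$, some $u:F\cap E_1\to[0,1]$ satisfies
\begin{equation}\label{202}
u\Big(\frac{x+y}2\Big)\le\frac{u(x)+u(y)}2-\delta(t)
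\quad\text{whenever }\|x-y\|\ge t>0.
\end{equation}
The pointwise supremum $u_F$ of all such functions satisfies (\ref{202})
too. If $F\subseteq F'$, then $u_{F'}\le u_F$ on $F\cap E_1$. So the
directed limit $u=\lim_Fu_F$ exists and satisfies (\ref{202}) on $E_1$.

Let $K\subseteq E_1$ be nonempty, closed and convex. By (\ref{202}), the
diameters of the sets $\{x\in K;\ u(x)<\inf u(K)+1/n\}$ tend to $0$. Their
closures therefore have exactly one common point, which lies in $K$. This
rule gives (b03) with $E_0=E$.
\end{proof}

For earlier uses of uniform convexity in place of choice, see \cite{dodu}
and Morillon \cite{morillon}.

\section{Dependent choice statements}

{\bf (A)} Call $\vphi:E\to\R$ {\it steep} if it is bounded, of class
$C^\infty$, satisfies (a03) for some $x_0,x_1$, and has $\|\vphi'(x)\|\ge1$
for all $x$. Such a function satisfies (PS) vacuously. So it refutes each of
(P1)--(P3) and (T1)--(T3), already for $b=1$.

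Suppose that we have open sets $U_n\subseteq E$ and $C^\infty$ functions
$s_n:U_n\to\R$ $(n\ge0)$ with
\begin{itemize}
\item[(c01)]
$U_0=E$, $s_0$ is linear, and $U_{n+1}=\{x\in U_n;\ s_n(x)\ne0\}$
\item[(c02)]
$\bigcap_nU_n=\emptyset$
\item[(c03)]
for each $n$ and $x\in U_n$ there is an {\it $n$-direction at $x$}; that is,
a vector $h\in E_1$ with $s_n'(x)h=1$, and $s_k'(x)h=0$ whenever $k\ne n$
and $x\in U_k$.
\end{itemize}
Fix a $C^\infty$ function $\beta:\R\to[0,1]$ with $|\beta'|\le3$, such that
$\beta(t)=0$ for $|t|\le1/2$ and $\beta(t)=1$ for $|t|\ge1$. Put also
$\eta(t)=1-\beta(t/2)$. Then $\eta(t)=1$ for $|t|\le1$ and $\eta(t)=0$ for
$|t|\ge2$.

\begin{lemma}\label{le2}
Under (c01)--(c03), $E$ carries a steep function $\vphi$ with $|\vphi|<2$.
Moreover, for each $x$ there is $n$ such that $x\in U_n$, $|s_n(x)|<1/4$,
and $\vphi'(x)h\ge1$ for every $n$-direction $h$ at $x$.
\end{lemma}

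\begin{proof}
Put $t_n=4\cdot16^ns_n$ and
\[
\vphi=\sum_{n\ge0}16^{-n}\beta(t_0)\cdots\beta(t_{n-1})\sin t_n,
\]
where the term of index $n$ is $0$ outside $U_n$. Clearly
$|\vphi-\sin t_0|\le1/15$.

Fix $x$. By (c02), there is $m$ with $x\in U_m$ and $s_m(x)=0$. We have
$|t_m|<1/2$ on a neighborhood of $x$ contained in $U_m$, and there the terms
of index greater than $m$ vanish. So $\vphi$ is $C^\infty$ near $x$. Let
$n\le m$ be the first index with $|t_n(x)|<1$. Then $\beta(t_k(x))=1$ for
$k<n$. For any $n$-direction $h$ at $x$, the chain rule gives
\[
\vphi'(x)h=4\big(\cos t_n(x)+\beta'(t_n(x))R\big),\qquad
\text{where }|R|\le\sum_{j\ge1}16^{-j}=\frac1{15}.
\]
Thus $\vphi'(x)h\ge4(1/2-1/5)>1$.

Finally, $s_0\ne0$ by (c03). Take $x_0=0$, and $x_1$ with
$t_0(x_1)=3\pi/2$. Then $\vphi(x_0)=0$ and $\vphi(x_1)<0$. Every path
between these points meets $\{t_0=\pi/2\}$, where $\vphi\ge14/15$.
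\end{proof}

{\bf (B)} A nonzero vector of $\ell^1(X)$ singles out a finite subset of
$X$, but in general no element. So we need a failure of DC which persists
when finite sets may be chosen. The well-ordering step below adapts the proof
that multiple choice implies AC; see Felgner and Jech \cite{fj} and
\cite[Theorem 9.1]{jech}.

\begin{lemma}\label{le3}
If DC fails, there is a nonempty set $X$ with an irreflexive relation
$\prec$ such that:

{\bf i)} for each finite $F\subseteq X$, some $v\in X$ has $u\prec v$ for
all $u\in F$;

{\bf ii)} there is no sequence $(F_n)$ of nonempty finite subsets of $X$
with $u\prec v$ for all $n$, all $u\in F_n$ and all $v\in F_{n+1}$.
\end{lemma}

\begin{proof}
Take a relation on a nonempty set $A$ for which every element has a
successor, but there is no infinite chain of successors. Let $W\supseteq A$
be a transitive set. Let $X$ consist of the finite subsets of $W$ which meet
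$A$. Write $u\prec v$ when
\begin{itemize}
\item[(c04)]
$u\subseteq v$; each element of $u\cap A$ has a successor in $v\cap A$; and
$v$ meets the symmetric difference $p\,\triangle\,q$ for all distinct
$p,q\in u$.
\end{itemize}
If $u\prec u$, the finite set $u\cap A$ carries an infinite chain. So
$\prec$ is irreflexive. For i), enlarge $\bigcup F$ by finitely many
witnesses, noting that $\emptyset\ne p\,\triangle\,q\subseteq W$.

Suppose that a sequence $(F_n)$ as in ii) exists. The sets $u_n=\bigcup F_n$
are finite and increasing. For $v\in F_{n+1}$ and $w\in F_{n+2}$ we have
$u_n\subseteq v\prec w\subseteq u_{n+2}$; hence $u_n\prec u_{n+2}$. Put
$Y=\bigcup_nu_n$. Then each element of the nonempty set $Y\cap A$ has a
successor in $Y\cap A$, and $p\mapsto p\cap Y$ is injective on $Y$. For
$p\in Y$, let $\nu(p)$ be the first $n$ with $p\in u_n$.

We define, by recursion on the ordinal $\alpha$, a well-ordering of the set
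$Y_\alpha$ of elements of $Y$ having rank $\alpha$. The earlier
well-orderings, placed one after another, well-order
$Y_{<\alpha}=\bigcup_{\xi<\alpha}Y_\xi$. So the subsets of $Y_{<\alpha}$ are
linearly ordered by their first difference. As $p\cap Y\subseteq
Y_{<\alpha}$ for $p\in Y_\alpha$, we obtain a linear order on $Y_\alpha$.
Now compare the elements of $Y_\alpha$ first by $\nu$, and then by this
linear order. The fibers of $\nu$ are finite, so the result is a
well-ordering.

Thus $Y$ is well-orderable. Taking least successors gives an infinite chain
in $Y\cap A$, a contradiction.
\end{proof}

{\bf (C)} It remains to read such finite sets from vectors in a smooth way.
We use products which depend locally on finitely many coordinates, as in the
construction of smooth functions on $c_0$; cf.\ Bonic and Frampton
\cite{bf}.

\begin{proposition}\label{p3}
If DC fails, some space $\ell^1(I)$ carries a steep function.
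\end{proposition}

\begin{proof}
Take $(X,\prec)$ from Lemma \ref{le3}. For $0\ne y\in\ell^1(X)$, consider
the nonempty finite sets
\[
M(y)=\{u;\ |y(u)|=\|y\|_\infty\},\qquad
S(y)=\{u;\ |y(u)|>\|y\|_\infty/4\}.
\]
Put $\psi_u(y)=\prod_{w\in X}\eta(y(w)/y(u))$ if $y(u)\ne0$, and
$\psi_u(y)=0$ otherwise. Only finitely many factors differ from $1$. We have
$\psi_u(y)=1$ for $u\in M(y)$, and $\psi_u(y)=0$ when
$|y(u)|\le\|y\|_\infty/2$. Let $\chi_u$ be the indicator of
$\{v;\ u\not\prec v\}$. Define, in the Banach algebra $\ell^\infty(X)$,
\[
\rho(y)=\prod_{u\in X}\big(1-\psi_u(y)\chi_u\big).
\]
From the definition,
\begin{align}
&\rho(y)(v)=1,\quad\text{if }u\prec v\text{ for all }u\in S(y);\label{301}\\
&\rho(y)(v)=0,\quad\text{unless }u\prec v\text{ for all }u\in M(y).\label{302}
\end{align}

We claim that, near $y$, the map $\rho$ is $C^\infty$ and depends only on
the coordinates in $S(y)$. Let $m=\|y\|_\infty$ and $\|z-y\|_1<m/8$. For
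$u\notin S(y)$ we have $|z(u)|<3m/8<\|z\|_\infty/2$. So $\psi_u(z)=0$ for
these $u$, and $M(z)\subseteq S(y)$. For $u\in S(y)$, the product defining
$\psi_u(z)$ may be restricted to $w\in S(y)$. Indeed, both products vanish
if $|z(u)|\le\|z\|_\infty/2$; otherwise the omitted factors equal $1$. The
restricted product is smooth where $z(u)\ne0$, and $\psi_u$ vanishes
identically near the remaining points. The claim follows.

Let $E=\ell^1(\omega\times X)$, and write $x=(x_n)$ with $x_n\in\ell^1(X)$.
Define recursively, the sets $U_n$ being given by (c01),
\[
y_0(x)=x_0,\qquad s_n(x)=\sum_{u\in X}y_n(x)(u),\qquad
y_{n+1}(x)=\rho(y_n(x))\,x_{n+1}.
\]
Here $y_n$ and $s_n$ are defined on $U_n$, and the last product is
pointwise. This makes sense, since $y_n\ne0$ on $U_{n+1}$. All these maps
are $C^\infty$.

If $x\in\bigcap_nU_n$, then by (\ref{302}) the sets $F_n=M(y_n(x))$
contradict Lemma \ref{le3} ii). So (c02) holds.

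For (c03), let $x\in U_n$. Take $v$ with $u\prec v$ for all
$u\in S(y_{n-1}(x))\cup S(y_n(x))$; the first set is omitted if $n=0$, and
the second if $y_n(x)=0$. Let $h$ be the unit vector at $(n,v)$. Passing
from $x$ to $x+th$ leaves $y_k$ unchanged for $k<n$. By (\ref{301}), it adds
$t$ to the coordinate $v$ of $y_n$, and so adds $t$ to $s_n$. If
$x\in U_{n+1}$, then $v\notin S(y_n(x))$ by irreflexivity. By the claim,
$\rho(y_n)$ is then unchanged for small $t$; hence so is each $y_k$ with
$k>n$ and $x\in U_k$. Thus $h$ is an $n$-direction, and Lemma \ref{le2}
applies.
\end{proof}

\begin{theorem}\label{t2}
Over ZF, the following are equivalent:

{\bf i)} DC (equivalently: EVP, EVPam or ZVPam);

{\bf ii)} any one of (P1), (P2), (P3), (T1), (T2), (T3), for all Banach
spaces;

{\bf iii)} any one of these six, for $b=1$ and bounded $C^\infty$ functions
on the spaces $\ell^1(I)$.
\end{theorem}

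\begin{proof}
Propositions \ref{p1} and \ref{p2} give i) $\Rightarrow$ ii), since DC
implies CC. Clearly ii) $\Rightarrow$ iii). Proposition \ref{p3} gives
iii) $\Rightarrow$ i).
\end{proof}

The appeal to the structure of pure sets in Lemma \ref{le3} cannot be
avoided. In set theory with atoms, the second Fraenkel model satisfies
multiple choice but not DC; see \cite[Chapter 9]{jech}. There one may choose
a nonempty finite subset of each $K(x)$ and take its barycenter. So (b03),
and hence (P1)--(P3), hold there for all Banach spaces. Consequently, EVP
cannot be derived from (P1)--(P3) by an argument which remains valid in the
presence of atoms, as the reductions in \cite{tur10} do.

\section{Geometric dividing lines}

{\bf (A)} The following weak form of CC is due to van Douwen \cite{vd}:
\begin{itemize}
\item[(vD)]
each sequence $(L_n,<_n)$ of linear orders, all isomorphic to $\mathbb Z$,
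has a choice function.
\end{itemize}
It is unprovable in ZF; see \cite{vd} and Howard and Rubin
\cite[Form 119]{hr}.

\begin{proposition}\label{p4}
Let $Z$ be a separable Banach space which is not superreflexive. If (vD)
fails, some Banach space finitely representable in $Z$ carries a steep
function.
\end{proposition}

\begin{proof}
We need a constant $\theta>0$ and a norm $\|\cdot\|_*$ on the finitely
supported real sequences, with three properties. The resulting normed space
is finitely representable in $Z$. The norm is {\it spreading}; that is,
unchanged by inserting zero coordinates. Finally,
\begin{equation}\label{401}
\theta\max_k\Big|\sum_{i\ge k}a_i\Big|\le\|(a_i)\|_*\le\sum_i|a_i|.
\end{equation}

Under AC this is classical. By \cite{enflo}, some nonreflexive space is
finitely representable in $Z$. By James \cite{james64}, it has vectors $w_i$
and functionals $f_k$ of norm at most $1$, with $f_k(w_i)=\theta$ for
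$k\le i$ and $f_k(w_i)=0$ for $k>i$. A spreading model of $(w_i)$, in the
sense of Brunel and Sucheston \cite{bs}, has the three properties. In ZF,
let the real $z$ code the norms of the rational combinations of a dense
sequence in $Z$. Apply the above in $L[z]$, which satisfies AC, to the space
coded by $z$. That space is not superreflexive, since a uniformly convex
renorming would pass to $Z$ through the common dense set. The norm obtained
is determined by its values on rational vectors. The three properties are
arithmetical in these values and $z$, so they hold outside $L[z]$ too.

Let $(L_n,<_n)$ violate (vD), and let $L=L_0+L_1+\cdots$ be the ordered
disjoint sum. For $l_0<\dots<l_k$ in $L$ put
$\|\sum_ia_ie_{l_i}\|=\|(a_0,\dots,a_k,0,\dots)\|_*$. This is a well defined
norm, by the spreading property. Let $E$ be the completion, obtained in ZF
as the closure of the canonical isometric image in an $\ell^\infty$ space.
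By perturbation of finite bases, $E$ is finitely representable in $Z$.

By (\ref{401}), summation over an interval $J$ of $L$ extends to a
functional $\sigma_J$ on $E$ of norm at most $2/\theta$. Write
$x(l)=\sigma_{\{l\}}(x)$. By approximation, $\{l;\ |x(l)|>\eps\}$ is finite
for each $\eps>0$. Let $s_n$ be the restriction of $\sigma_{L_n}$ to $U_n$,
with $U_n$ as in (c01). Any $e_l$ with $l\in L_n$ is an $n$-direction.

We check (c02). Suppose first that $x(l)=0$ for all $l\in L_n$. Given a
finitely supported $y$, take a finite interval $J\subset L_n$ with
$\sigma_{L_n}(y)=\sigma_J(y)$. Since $\sigma_J(x)=0$, we get
$|\sigma_{L_n}(x)|\le(4/\theta)\|x-y\|$. Hence $\sigma_{L_n}(x)=0$. So, if
$x\in\bigcap_nU_n$, the function $|x(\cdot)|$ has a positive maximum on each
$L_n$, attained at finitely many points. Taking the least of these points
gives a choice function, which is impossible. Lemma \ref{le2} now applies.
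\end{proof}

{\bf (B)} We next construct a model in which DC fails, but every Banach
space without $\ell^1$ is reducible. It is a Cohen forcing variant of
Jensen's model of CC without DC. For this model and for symmetric
extensions, see \cite[Chapters 5 and 8]{jech}.

Work in a countable transitive model of ZFC; the usual conventions turn the
argument into a relative consistency proof. Let $\T=\omega_1^{<\omega}$. A
{\it subtree} is a nonempty subset closed under initial segments. Let $\cI$
be the family of countable subtrees with no infinite branch. It is closed
under finite unions and automorphisms of $\T$. Write $\fix(S)$ for the group
of automorphisms fixing $S$ pointwise. Three facts will be used.
\begin{itemize}
\item[(d01)]
Each isomorphism between countable subtrees extends to an automorphism of
$\T$.
\item[(d02)]
Let $S\subseteq S_i$ $(i\in\omega)$ be countable subtrees, and let
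$C\subseteq\T$ be countable. There are $\pi_i\in\fix(S)$ such that the sets
$\pi_i(S_i\sm S)$ are pairwise disjoint and miss $C$.
\item[(d03)]
If all $S_i$ in (d02) belong to $\cI$, so does $\bigcup_i\pi_iS_i$.
\end{itemize}
For (d01), extend level by level; each node has $\omega_1$ unused immediate
successors. For (d02), keep the longest initial segment in $S$ of each node
of $S_i$, relabel the remaining entries injectively by unused ordinals, and
apply (d01). For (d03), a branch of the union would leave $S$ at a node of
exactly one $\pi_iS_i$, and would then stay in that subtree.

Force with the finite partial functions from $\T\times\omega$ to $\{0,1\}$.
The automorphisms of $\T$ act on conditions and names. Write $p|S$ for the
restriction of $p$ to $S\times\omega$. A name is {\it supported by}
$S\in\cI$ if $\fix(S)$ fixes it. Let $G$ be generic, and let $\cN$ be the
symmetric extension defined by the groups $\fix(S)$, $S\in\cI$. It is a
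model of ZF. From now on, names are hereditarily symmetric, forcing refers to
truth in $\cN$, and sequences of automorphisms are taken in the ground
model. Let $\cN_S$ be the class of values of names supported by $S$. We
record four standard facts.
\begin{itemize}
\item[(d04)]
If $p$ forces a statement about names supported by $S$, so does $p|S$.
\item[(d05)]
Let $p|S\in G$, and let $\pi_i\in\fix(S)$ $(i\in\omega)$ map the set of
nodes of $p$ outside $S$ to pairwise disjoint sets. Then $\pi_ip\in G$ for
infinitely many $i$.
\item[(d06)]
A set definable in $\cN$ from parameters in $\cN_S$ belongs to $\cN_S$.
\item[(d07)]
For each $Y\in\cN$, some transfinite sequence belonging to $\cN_S$, with all
terms in $\cN_S$, lists every element of $Y\cap\cN_S$.
\end{itemize}
Indeed, by (d02), any extension of $p|S$ is compatible with $\pi p$ for some
$\pi\in\fix(S)$; this gives (d04). In (d05), any extension of $p|S$ is
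compatible with all but finitely many $\pi_ip$, and genericity applies. In
(d06), the name obtained from the definition is invariant under $\fix(S)$.
For (d07), enumerate in the ground model all names supported by $S$ below a
sufficiently large rank. The natural name of this list is supported by $S$.

\begin{lemma}\label{le4}
In $\cN$, CC holds and DC fails.
\end{lemma}

\begin{proof}
Let $(A_n)\in\cN$ be a sequence of nonempty sets, with a name $\dot A$
supported by $S$. Call a pair $(n,q)$ eligible if there are a condition $p$
with $p|S=q$ and a name $\dot x$ such that $p\Vdash\dot x\in\dot A(n)$.
There are countably many eligible pairs. In the ground model, choose such
$p,\dot x$ for each of them. Choose also a tree in $\cI$ which contains $S$
and the nodes of $p$, and supports $\dot x$. List these triples as
$(p_i,\dot x_i,S_i)$, each occurring infinitely often, and take $\pi_i$ from
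(d02). By (d03), the sequence $y_i=(\pi_i\dot x_i)^G$ belongs to $\cN$. For
each $n$, some eligible $(n,q)$ has $q\in G$. By (d05), some $y_i$ therefore
lies in $A_n$. Taking the first such $i$ gives a choice function.

Let $a_t$ be the Cohen real at the node $t$. The set $\{a_t;\ t\in\T\}$,
with the immediate successor relation copied from $\T$, belongs to $\cN$.
Suppose it has an infinite chain in some $\cN_S$. The tree $S$ remains
well-founded in the extension. So, by (d06), $a_t\in\cN_S$ for some
$t\notin S$. Let $p\Vdash\dot x=\dot a_t$, with $\dot x$ supported by $S$.
By (d02), there is $\pi\in\fix(S)$ with $\pi t\ne t$ and $\pi p$ compatible
with $p$. Then $p\cup\pi p\Vdash\dot a_t=\dot a_{\pi t}$, which is absurd.
\end{proof}

The next statement is the main step. It may be read as a fixed point theorem
for $\fix(S)$, in the spirit of Ryll-Nardzewski's theorem.

\begin{lemma}\label{le5}
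Let $E\in\cN_S$ be a Banach space (together with its operations and norm)
which contains, in $\cN$, no isomorphic copy of $\ell^1$. Then each nonempty
closed bounded convex $K\subseteq E$ with $K\in\cN_S$ has an element in
$\cN_S$.
\end{lemma}

\begin{proof}
Fix names $\dot E,\dot K$ supported by $S$, and a rational $\eps>0$.

{\it I) Two nearby points whose supports meet in $S$.}
Take a name $\dot h$ and $p\in G$ with $p\Vdash\dot h\in\dot K$. Let
$S'\in\cI$ support $\dot h$, and contain $S$ and the nodes of $p$. Apply
(d02) with $S_i=S'$ for all $i$. By (d03), the sequence
$h_i=(\pi_i\dot h)^G$ belongs to $\cN$. By (d05), the set
$J=\{i;\ h_i\in K\}$ is infinite; list it as $i_0<i_1<\cdots$.

There are disjoint finite sets $J_1,J_2\subset J$, and rational convex
combinations $u$ of $(h_i;\ i\in J_1)$ and $v$ of $(h_i;\ i\in J_2)$, with
$\|u-v\|<\eps$. Otherwise, separating positive and negative coefficients, we
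would get
\[
\Big\|\sum_kc_k(h_{i_{2k}}-h_{i_{2k+1}})\Big\|\ge\eps\sum_k|c_k|
\]
for all finite rational sequences $(c_k)$. As $K$ is bounded, these
differences would span a copy of $\ell^1$ in $\cN$.

Put $S^j=\bigcup\{\pi_iS';\ i\in J_j\}$, $j=1,2$. Then $S^1\cap S^2=S$. By
(d06), $u$ and $v$ have names $\dot u$ and $\dot v$ supported by $S^1$ and
$S^2$, respectively. Take $r\in G$ with
\begin{equation}\label{402}
r\Vdash\ \dot u,\dot v\in\dot K\ \text{ and }\ \|\dot u-\dot v\|<\eps.
\end{equation}
By (d04), we may assume that $r=r_1\cup r_2$, where $r_j=r|S^j$.

{\it II) A small subset of $K$ in $\cN_S$.}
The name $\{(\pi\dot u,\pi r_1);\ \pi\in\fix(S)\}$ is supported by $S$. Its
value
\[
U=\{(\pi\dot u)^G;\ \pi\in\fix(S),\ \pi r_1\in G\}
\]
contains $u$. We claim that $U\subseteq K$ and
$\operatorname{diam}U\le2\eps$.

Let $\pi,\pi'\in\fix(S)$ satisfy $\pi r_1,\pi'r_1\in G$. Since
$r_2|S\in G$, (d02) and (d05) give $\sigma\in\fix(S)$ such that
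$\sigma r_2\in G$ and $\sigma(S^2\sm S)$ misses $\pi S^1\cup\pi'S^1$. The
union of $\pi|S^1$ and $\sigma|S^2$ is then an isomorphism of countable
subtrees. By (d01), it extends to some $\tau\in\fix(S)$. We have
\[
\tau r=\pi r_1\cup\sigma r_2\in G,\qquad
\tau\dot u=\pi\dot u,\qquad\tau\dot v=\sigma\dot v.
\]
Applying $\tau$ to (\ref{402}), we see that $(\pi\dot u)^G$ lies in $K$,
within $\eps$ of $(\sigma\dot v)^G$. The same holds for $\pi'$, with the
same $\sigma$. This proves the claim.

{\it III) Passage to a point.}
By (d06), the closed convex hull of $U$ belongs to $\cN_S$. Thus every set
$K$ as in the statement has nonempty closed convex subsets in $\cN_S$ of
arbitrarily small diameter. Fix a list as in (d07) for the power set of $E$.
Put $K_0=K$. Let $K_{n+1}$ be the first term of the list which is a nonempty
closed convex subset of $K_n$ of diameter at most $2^{-n}$. The unique
common point of the $K_n$ is definable from $E$, $K$ and the list. By (d06),
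it belongs to $\cN_S$.
\end{proof}

\begin{theorem}\label{t3}
If ZF is consistent, then so is ZF together with the following: CC holds; DC
fails; and (P1)--(P3), (T1)--(T3) hold in every Banach space containing no
isomorphic copy of $\ell^1$.
\end{theorem}

\begin{proof}
Let $E$ be such a space in $\cN$. Given $\vphi\in C^1(E)$ and $(z_n)$, take
$S\in\cI$ with $E,\vphi,(z_n)\in\cN_S$. By (d06) and (d07),
$E_0=E\cap\cN_S$ belongs to $\cN$, is well-orderable there, and is a
$\Q$-subspace containing all $z_n$. For $x\in E_0$, the set $K(x)$ of (b02)
belongs to $\cN_S$. So it meets $E_0$, by Lemma \ref{le5}. Taking its first
element in $E_0$ gives (b03). Hence $E$ is reducible, and Proposition
\ref{p1} and Lemma \ref{le4} finish the proof.
\end{proof}

{\bf (C)} For a separable Banach space $Z$, let P$(Z)$ denote the statement
that (P1)--(P3) hold in every Banach space finitely representable in $Z$.

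\begin{theorem}\label{t4}
For separable Banach spaces $Z$, the following are provable in ZF:

{\bf i)} if $Z$ is superreflexive, then {\rm P}$(Z)$ holds;

{\bf ii)} if $Z$ is not superreflexive, then
${\rm DC}\Rightarrow{\rm P}(Z)\Rightarrow{\rm (vD)}$;

{\bf iii)} if $\ell^1$ is finitely representable in $Z$, then
${\rm P}(Z)\Leftrightarrow{\rm DC}$.

\noindent Moreover, if ZF is consistent,

{\bf iv)} there is a model of ${\rm ZF}+{\rm CC}+\neg{\rm DC}$ in which
{\rm P}$(Z)$ holds for every separable $Z$ in which $\ell^1$ is not finitely
representable.

\noindent All four assertions remain true if {\rm P}$(Z)$ is defined by just
one of (P1), (P2), (P3).
\end{theorem}

\begin{proof}
Propositions \ref{p1} and \ref{p2} give i) and the implications from DC.
Proposition \ref{p4} completes ii). Proposition \ref{p3} completes iii),
since each $\ell^1(I)$ is finitely representable in $\ell^1$.

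For iv), use the model of Theorem \ref{t3}. Suppose that a space finitely
representable in $Z$ contains an isomorphic copy of $\ell^1$. Then the
spaces $\ell^1_n$ embed in $Z$ with bounded distortion. By the blocking
argument of James and Giesy (see \cite{giesy}), which is finite and needs no
choice, $\ell^1$ is finitely representable in $Z$.
\end{proof}

So both dividing lines are exact. In a model where (vD) fails, P$(Z)$ holds
precisely when $Z$ is superreflexive. In $\cN$, it holds precisely when
$\ell^1$ is not finitely representable in $Z$. The intermediate case does
occur, by the 1974 example of James \cite{james74}.

\section{Application (the Ambrosetti--Rabinowitz theorem)}

The steep function of Lemma \ref{le2} has a hyperplane as its mountain
range. Requiring a sphere instead restricts the space, and this changes the
strength of the theorem. Below, AR is asserted for all Banach spaces.

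\begin{theorem}\label{t5}
Over ZF, ${\rm DC}\Rightarrow{\rm AR}\Rightarrow{\rm (vD)}$. If ZF is
consistent, then ${\rm ZF}+{\rm CC}+{\rm AR}$ does not prove DC; hence it
does not prove (T3) for all Banach spaces.
\end{theorem}

\begin{proof}
The first implication is contained in Theorem \ref{t2}.

{\it I) AR holds in the model of Theorem \ref{t3}.}
It suffices to show, in ZF, that (a04) excludes an isomorphic embedding
$T:\ell^1\to E$. This rests on the classical absence of $C^1$ bump functions
on $\ell^1$ (cf.\ \cite{bf}); we recall the variational proof.

Take $\alpha$ strictly between $\vphi(x_0)$ and the infimum in (a04). Take
$g\in C^1(\R)$ with $g(\vphi(x_0))=1$ and $g=0$ on $[\alpha,\infty[$. Put
$w(y)=g(\vphi(x_0+Ty))$ if $\|Ty\|<r$, and $w(y)=0$ otherwise. Then
$w\in C^1(\ell^1)$ has bounded support, and $w(0)=1$. The function
$w^{-2}-\|\cdot\|_1$, taken as $\infty$ where $w=0$, satisfies (a01). Apply
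Lemma \ref{le1} with $b=1/2$, and add the inequalities at $v+h$ and $v-h$.
Since $w^{-2}$ is differentiable at $v$, we get
\[
\|v+h\|_1+\|v-h\|_1-2\|v\|_1\le\|h\|_1+o(\|h\|_1).
\]
For $h=te_n$, the left side is at least $2t-2|v(n)|$. Fixing a small $t>0$
and letting $n\to\infty$ gives a contradiction.

{\it II) AR implies (vD).}
Let $(L_n,<_n)$ violate (vD), and let $L$ be the disjoint union. Let $E$ be
the closed subspace of $\ell^\infty(L)$ defined by these conditions: on each
$L_n$, the function $x$ tends to $0$ at the left end and has a limit
$s_n(x)$ at the right end; and $\sup_{L_n}|x|\to0$. Define $U_n$ by (c01).
If all $s_n(x)\ne0$, the least $l\in L_n$ with $|x(l)|>|s_n(x)|/2$ gives a
choice function. So (c02) holds. The indicator of any set
$\{l'\in L_n;\ l'\ge_nl\}$ is an $n$-direction. Let $\vphi$ be given by
Lemma \ref{le2}, and put
\[
w(x)=\prod_n\eta(s_n(x))\prod_{l\in L}\eta(x(l)/3),
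\]
understood as the infimum of the finite subproducts.

If $|s_n(x)|>2$ for some $n$, then $w$ vanishes near $x$. Otherwise,
$|x(l)|\le5/2$ for all but finitely many $l$, and $|s_n(x)|\le1/2$ for all
but finitely many $n$. So $w$ is a fixed finite product near $x$. Hence $w$
is $C^\infty$. It equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|>6$. Consider
\[
\psi(x)=\vphi(x)+4\big(w(x/7)-w(x)\big).
\]
Then $\psi>2$ on the sphere $\|x\|=7$, while $\psi<2$ at $0$ and for
$\|x\|>42$. So $\psi$ satisfies (a04).

Given $x$, take $n$ as in Lemma \ref{le2}. As $|s_n(x)|<1/4$, there is a
half-line $\{l'\in L_n;\ l'\ge_nl\}$ on which $|x|<1/2$. Let $h$ be its
indicator. Along $x+th$, with $t$ small, each factor of $w(x)$ or $w(x/7)$
whose argument changes stays equal to $1$. Hence
$\psi'(x)h=\vphi'(x)h\ge1$. So $\psi$ satisfies (PS) and has no critical
point, and AR fails.
\end{proof}

We have not determined the exact strength of AR, nor that of P$(Z)$ in the
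intermediate case. In particular, we do not know whether they follow from
CC.

\section{The deformation approach}

The original proof of AR rests on a deformation lemma instead of a
variational principle. We use the following weak form, which is contained in
Willem \cite[Lemma 2.3]{willem}.
\begin{itemize}
\item[(DL)]
Let $E$ be a Banach space, $\vphi\in C^1(E)$, $c\in\R$ and $\delta>0$, with
$\|\vphi'\|\ge\delta$ on $\{|\vphi-c|\le\delta\}$. Then there is a
continuous $H:[0,1]\times E\to E$ such that $H(0,x)=x$ and
$\vphi(H(t,x))\le\vphi(x)$ for all $t,x$, and $\vphi(H(1,x))<c$ whenever
$\vphi(x)\le c$.
\end{itemize}

\begin{theorem}\label{t6}
Over ZF, (DL) is equivalent to AC.
\end{theorem}

\begin{proof}
Under AC, (DL) holds by the quoted lemma. Conversely, let $(A_i;\ i\in I)$
be nonempty sets, which we may take to be disjoint, and let $A$ be their
union. It suffices to select a nonempty finite subset of each $A_i$, since
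multiple choice implies AC in ZF \cite[Theorem 9.1]{jech}.

On $E=\ell^2(I)\times\ell^1(A)$, with the sum norm, put
\begin{gather*}
g_i(u)=\big((1-\|u-2e_i\|_2^2)^+\big)^2,\qquad
\sigma_i(y)=\sum_{a\in A_i}y(a),\\
\vphi(u,y)=1-\sum_ig_i(u)(1+\sigma_i(y)).
\end{gather*}
The unit balls about the points $2e_i$ are uniformly separated, so $\vphi$
is $C^1$. Let $|\vphi(u,y)|\le1/2$. Then exactly one $i$ has
$r:=\|u-2e_i\|_2<1$, and $g_i(u)(1+\sigma_i(y))\ge1/2$. If $r\le1/2$, the
derivative in a direction $(0,e_a)$, $a\in A_i$, has modulus
$g_i(u)\ge9/16$. If $r>1/2$, the radial derivative in $u$ has modulus
\[
\frac{4r}{1-r^2}\,g_i(u)(1+\sigma_i(y))\ge1.
\]
Thus (DL) applies with $c=0$ and $\delta=1/2$.

Since $\vphi(2e_i,0)=0$, the path $t\mapsto H(t,(2e_i,0))$ stays in
$\{\vphi\le0\}$. Its first component therefore stays in the union of the
balls, and by connectedness in the one about $2e_i$. At its endpoint
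$(u_i,y_i)$ we have $\vphi<0$, which forces $\sigma_i(y_i)>0$. So the points
at which $|y_i|$ attains its maximum over $A_i$ form a nonempty finite set.
\end{proof}

Thus the two usual proofs of (T3) differ in strength. The variational one
uses a principle equivalent to its conclusion. The deformation lemma, stated
for all Banach spaces, is strictly stronger than every principle in
(\ref{101}), because DC does not imply AC.

\end{document}
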